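# Integral Arrival Rates Break the 1 − 1/e Barrier in Online Coverage Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Online Capacitated Coverage Maximization (Xu, 2024), where workers arrive from a known i.i.d. distribution with integral arrival rates. The known competitive ratios depend on the task capacity $b$ and on the largest number $\Delta$ of worker types covering a skill. They tend to $1-1/\mathsf e$ as both parameters grow, and this limit has been regarded as optimal. We ask whether it is, and show that it is not. For $b=\infty$ we give a $0.677$-competitive policy that works for every $\Delta$, all worker capacities, and all monotone submodular valuations. It runs Greedy briefly and then follows the offline optima of four correlated samples. Since $1-1/\mathsf e$ cannot be beaten under arbitrary rates even with unlimited computation, this separates the two arrival models. We also prove that no policy beats $1-\mathsf e^{-3/2}\approx0.777$ under integral rates, and we improve the polynomial-time ratio at $b=\infty$ for every finite $\Delta$.

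## 1. Introduction

A crowdsourcing platform must assign each arriving worker at once, and a task values its team by the skills that the team covers. Under known i.i.d. arrivals (KIID), three results point to $1-1/\mathsf e$ as the right competitive ratio for uncapacitated tasks. Greedy attains it, and no polynomial-time policy does better unless NP = RP (Kapralov et al., 2013). Udwani & Wajc (2026) recently proved the same upper bound with no restriction on computation.

Xu (2024) analyzes the problem under *integral arrival rates*: the expected number of arrivals of each worker type is an integer. Both of his policies tend to $1-1/\mathsf e$ as $b,\Delta\to\infty$, which he takes as evidence of their optimality in that regime. We ask:

> *Under integral arrival rates, is $1-1/\mathsf e$ still the price of not knowing the future?*

The answer is no. The price is strictly smaller, and the optimal ratio lies between $0.677$ and $0.777$.

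### 1.1. Main Model

There is a set $I$ of offline tasks and a set $J$ of worker types. A type of integral rate $r$ can be split into $r$ copies, so, as in (Xu, 2024), we take all rates to be one. Thus there are $T=|J|$ rounds, and each brings a worker of an independent, uniformly random type.

A worker of type $j$ is assigned irrevocably to at most $b_j$ tasks. Task $i$ accepts at most $b_i\in\mathbb N\cup\{\infty\}$ workers, and we put $b=\min_i b_i$. If task $i$ receives the set of types $S_i$, the total utility is
$$f(\mathbf S)=\sum_i f_i(S_i).$$
Each $f_i:2^J\to\mathbb R_{\ge0}$ is monotone and submodular with $f_i(\emptyset)=0$. We write $f_i(j\mid S)=f_i(S\cup\{j\})-f_i(S)$. A type that is not adjacent to a task is treated as having zero marginal value for it.

*Online Capacitated Coverage Maximization* (**OCCM**) is the case of coverage valuations. Each task-skill pair $\lambda=(i,k)$ has a weight $w_\lambda\ge 0$ and a set $\mathcal N_\lambda$ of types that cover it. It contributes $w_\lambda$ if $S_i\cap\mathcal N_\lambda\ne\emptyset$. Put $\Delta=\max_\lambda|\mathcal N_\lambda|$ and $\tau=1-\mathsf e^{-\Delta}$.

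### 1.2. Preliminaries

**Competitive Ratio (CR).** Let OPT be the expected utility of the best allocation in hindsight. A policy has CR $\rho$ if its expected utility is at least $\rho\cdot\mathrm{OPT}$ on every instance. Running time is restricted only where we say so. Numerical ratios refer to $T\to\infty$.

**Subsampling.** We use a standard inequality; see, e.g., (Feige et al., 2011).

**Lemma 1.** *Let $g$ be monotone submodular and let $A,O$ be fixed sets. If a random set $B\subseteq O$ contains each element of $O$ with probability at least $p$, then*
$$\mathsf E[g(A\cup B)]\ge(1-p)\,g(A)+p\,g(A\cup O).$$

*Proof.* Order $O$, and let $d_j\ge0$ be the marginal value of $j$ given $A$ and its predecessors in $O$. Submodularity gives $g(A\cup B)\ge g(A)+\sum_{j\in B}d_j$. Take expectations and use $\sum_{j\in O}d_j=g(A\cup O)-g(A)$. ∎

**Poisson Arrivals.** In the *Poisson model*, the types arrive according to independent rate-one Poisson processes on $[0,1]$. We design our policies in this model, as is common for matching (Huang & Shu, 2021).

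**Lemma 2.** *[Appendix A] A policy with CR $\rho$ in the Poisson model yields a policy with CR at least $\rho-T^{-1/2}$ in the $T$-round model.*

### 1.3. Overview of Algorithms and Techniques

**A Priority-List Policy PL (Algorithm 1).** Each type has a random list of tasks, and its successive arrivals serve successive entries. For a fixed task, different types are then received independently. PL takes its lists from a linear program.

**A Four-Sample Policy FS (Algorithm 2).** FS draws four imaginary arrival vectors and solves the offline problem for each. It then builds lists under which every task receives independent random subsets, of density almost $1/4$, of its four imaginary teams. By Lemma 1, this earns almost $1-(3/4)^4\approx0.683$ of the optimum.

### 1.4. Motivation for the Second Algorithm FS

Integral rates matter because a type used in an imaginary sample also shows up in the real sequence with constant probability. We can therefore aim for whole teams instead of sampling workers from marginal statistics.

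The difficulty is contention. One expected arrival can serve only about four requests with probability $1/4$ each, whereas four independent samples contain $\mathsf{Pois}(4)$ copies of a type. However, Lemma 1 does not require the four teams to be independent. We couple the samples so that every type has *at most four copies in total*, while each sample keeps the Poisson law truncated at four.

Truncation removes less than $0.5\%$ of the arrivals, but those arrivals might carry much of the utility. In that case the current marginal values are large, so Greedy collects utility quickly. Running Greedy for less than $1\%$ of the horizon pays for the whole truncation loss.

### 1.5. Comparison against Earlier Work

**Results.** For $b=\infty$, both policies of Xu (2024) achieve $(1-\mathsf e^{-\tau})/\tau=1-1/\mathsf e+\Theta(\mathsf e^{-\Delta})$. For unbounded $\Delta$, or for general submodular valuations, the best guarantee we know of is $1-1/\mathsf e$ (Kapralov et al., 2013; Xu, 2023). The upper bound of Udwani & Wajc (2026) allows arbitrary rates.

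**Approach and Analysis.** Sending successive arrivals of a type to preselected tasks goes back to Feldman et al. (2009) and Haeupler et al. (2011). Manshadi et al. (2012) guide a matching policy by sampled offline optima and correlate its two choices. Those policies need only edge statistics, whereas FS retains entire teams. Couplings with a constant sum are studied under the name *complete mixability* (Wang & Wang, 2011).

Our hard instance uses partition systems in the style of Feige (1998). As in Esfandiari & Hajiaghayi (2026), the offline optimum picks out the rare partitions whose members have all arrived. Under integral rates, an online policy can collect a constant fraction of any partition it chooses, so its utility needs a different bound.

### 1.6. Main Contributions

**Theorem 1.** *[Section 2] For **OCCM** with $b=\infty$ and arbitrary worker capacities, the polynomial-time policy PL has CR at least $\gamma(\Delta)-T^{-1/2}$, where*
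$$\gamma(\Delta)=\frac{1-(1-\tau/\Delta)^\Delta}{\tau}=1-\frac1{\mathsf e}+\Theta\Big(\frac1\Delta\Big).$$
*For finite $b\ge3$, its CR is at least $\gamma(\Delta)\big(1-2\sqrt{(\ln b)/b}\big)-T^{-1/2}$.*

Our main result is a gain that does not vanish as $\Delta$ grows.

**Theorem 2.** *[Section 3] For $b=\infty$, arbitrary worker capacities, and arbitrary monotone submodular valuations, FS has CR at least $0.6778-T^{-1/2}$.*

**Remarks on Theorem 2.** (1) FS solves four offline allocation problems exactly and is otherwise efficient. Those problems are NP-hard, so there is no conflict with Kapralov et al. (2013). (2) The theorem shows that the unconditional bound of Udwani & Wajc (2026) cannot be extended to integral rates.

**Theorem 3.** *[Appendix B] For every $\varepsilon>0$, there are **OCCM** instances with unit arrival rates, unit worker capacities, $b=\infty$, and arbitrarily large $T$, on which every online policy earns at most $(1-\mathsf e^{-3/2}+\varepsilon)\,\mathrm{OPT}$. The same holds for every finite $b$ that is large enough in terms of $\varepsilon$.*

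**Remarks on Theorem 3.** (1) The bound is unconditional and is measured against OPT. The bound $0.896$ in (Xu, 2024), for $\Delta=1$ and $b=\infty$, is measured against an LP; by Theorem 1, the true ratio there tends to one. (2) The bound cannot be inherited from unweighted matching, where $1-\mathsf e^{1-\mathsf e}\approx0.820$ is achievable (Dütting et al., 2026).

*Table 1. Competitive ratios for $b=\infty$ and $T\to\infty$.*

| $\Delta$ | 1 | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|---|
| (Xu, 2024) | 0.7412 | 0.6694 | 0.6455 | 0.6370 | 0.6339 | 0.6321 |
| PL (Theorem 1) | **1** | **0.7838** | **0.7167** | **0.6884** | 0.6741 | 0.6321 |
| FS (Theorem 2) | 0.6778 | 0.6778 | 0.6778 | 0.6778 | **0.6778** | **0.6778** |

**Other Related Work.** Integral rates have long been used in online matching with linear objectives; see (Brubach et al., 2020). For offline submodular welfare, Feige & Vondrák (2010) beat $1-1/\mathsf e$ by a small constant using demand queries and the configuration LP.

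## 2. A Priority-List Policy: PL

A *list* for type $j$ is an ordering of $I$. To *follow* it is to offer the $\ell$-th arrival of $j$ to the tasks in positions $(\ell-1)b_j+1,\dots,\ell b_j$.

**Lemma 3.** *Let $D$ be the random number of arrivals of type $j$. Suppose that $z\in\mathbb R_{\ge0}^I$ satisfies*
$$\sum_{i\in A}z_i\le\mathsf E[\min(|A|,b_jD)]\qquad\forall A\subseteq I.\tag{1}$$
*Then there is a random list, independent of $D$, under which each task $i$ is offered type $j$ with probability at least $z_i$.*

*Proof.* The right side of (1) is a nondecreasing concave function of $|A|$, so (1) defines a polymatroid. Every point of a polymatroid is dominated by a convex combination of its greedy vectors (Edmonds, 1970). The greedy vector of an ordering gives the task in position $\ell$ the value
$$\mathsf E[\min(\ell,b_jD)]-\mathsf E[\min(\ell-1,b_jD)]=\Pr[b_jD\ge\ell].$$
This is the probability that the task receives an offer under that ordering. Draw the list according to the convex combination. ∎

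The combination can be computed in polynomial time (Grötschel et al., 1988). By independently cancelling offers, we can make the probabilities exactly $z_i$.

Let $P\sim\mathsf{Pois}(1)$, and consider the following LP:
$$\begin{aligned}
\max\ &\sum_\lambda w_\lambda y_\lambda\\
\text{s.t. }\ &y_\lambda\le\tau,\qquad y_\lambda\le\sum_{j\in\mathcal N_\lambda}x_{ij}&&\forall\lambda=(i,k),\\
&\sum_jx_{ij}\le b_i&&\forall i\in I,\\
&\sum_{i\in A}x_{ij}\le\mathsf E[\min(|A|,b_jP)]&&\forall j\in J,\ A\subseteq I,\\
&x,y\ge0.
\end{aligned}\tag{2}$$

Its value is at least OPT in the Poisson model. To see this, let $x_{ij}$ be the probability that the offline optimum gives type $j$ to task $i$, and let $y_\lambda$ be the probability that it covers $\lambda$. The constraints indexed by $A$ hold because $P$ arrivals reach at most $b_jP$ tasks. The others hold as in (Xu, 2024).

The constraints indexed by $A$ can be separated by sorting, so the LP is solvable in polynomial time. As usual, we ignore the arbitrarily small error from rounding its irrational coefficients.

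> **Algorithm 1.** The priority-list policy PL
>
> **Offline Phase:** Solve LP (2). Set $\epsilon=\sqrt{(\ln b)/b}$, or $\epsilon=0$ if $b=\infty$. Independently for each type $j$, use Lemma 3 to draw a list and cancellations with offer probabilities exactly $(1-\epsilon)x_{ij}$.
>
> **Online Phase:** Follow the lists. Each task accepts its offers until it is full.

*Proof of Theorem 1.* Fix $\lambda=(i,k)$. Offers to $i$ are independent across types. By the AM–GM inequality, some type in $\mathcal N_\lambda$ is offered with probability at least
$$1-\Big(1-\frac{(1-\epsilon)y_\lambda}{\Delta}\Big)^{\Delta}\ge\gamma(\Delta)(1-\epsilon)y_\lambda .$$
The last step uses the concavity of $y\mapsto1-(1-y/\Delta)^\Delta$ on $[0,\tau]$. If $b_i=\infty$, the offer is accepted.

Otherwise, condition on the identity of the lowest-indexed offered type in $\mathcal N_\lambda$. The number of other offers to $i$ is then a sum of independent Bernoulli variables with mean at most $(1-\epsilon)b_i$. By the Chernoff bound, it reaches $b_i$ with probability at most
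$$\exp\big(b_i(\epsilon+\ln(1-\epsilon))\big)\le\mathsf e^{-\epsilon^2b/2}=b^{-1/2}\le\epsilon .$$
If it does not reach $b_i$, every offer is accepted.

In both cases, $\lambda$ is covered with probability at least $\gamma(\Delta)(1-2\epsilon)y_\lambda$. Sum with weights $w_\lambda$ and apply Lemma 2. ∎

## 3. A Four-Sample Policy: FS

Throughout this section $b=\infty$, and OPT refers to the Poisson model.

For an allocation $\mathbf S$ and a count vector $R\in\mathbb Z_{\ge0}^J$, define
$$W(\mathbf S,R)=\max\Big\{\sum_if_i(S_i\cup O_i):\ \text{each }j\text{ lies in at most }b_jR_j\text{ of the sets }O_i\Big\}.\tag{3}$$
Thus $\mathrm{OPT}=\mathsf E[W(\emptyset,\mathbf P)]$, where $\mathbf P$ has i.i.d. $\mathsf{Pois}(1)$ coordinates. We use the constants
$$\delta=0.0092,\qquad a=0.2466,\qquad\beta=1-(1-a)^4=0.67781\ldots,$$
$$h=\mathsf E[(P-4)^+]=\frac{49}{6\mathsf e}-3=0.004348\ldots$$

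To draw a *pattern*, choose a column of the following table with the stated probability, and permute its four entries uniformly at random.

| Entries | $(4,0,0,0)$ | $(3,1,0,0)$ | $(2,2,0,0)$ | $(2,1,1,0)$ | $(0,0,0,0)$ |
|---|---|---|---|---|---|
| Probability | $4-\frac{32}{3\mathsf e}$ | $\frac{2}{3\mathsf e}$ | $\frac1{6\mathsf e}$ | $\frac5{3\mathsf e}$ | $h$ |

**Lemma 4.** *Each coordinate of a pattern is distributed as $\min(P,4)$.*

*Proof.* The five probabilities are positive and sum to one. A given coordinate equals $4,3,2,1$ with respective probabilities
$$1-\frac8{3\mathsf e},\qquad\frac1{6\mathsf e},\qquad\frac14\Big(\frac2{6\mathsf e}+\frac5{3\mathsf e}\Big)=\frac1{2\mathsf e},\qquad\frac14\Big(\frac2{3\mathsf e}+\frac{10}{3\mathsf e}\Big)=\frac1{\mathsf e}.$$
These are $\Pr[P\ge4]$, $\Pr[P=3]$, $\Pr[P=2]$, and $\Pr[P=1]$. ∎

> **Algorithm 2.** The four-sample policy FS
>
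> **Greedy Phase, during $[0,\delta]$:** Assign each arriving worker $j$ to the (at most) $b_j$ tasks with the largest marginal values. Let $\mathbf S^0$ be the resulting allocation.
>
> **Planning, at time $\delta$:**
> 1. Independently for each type $j$, draw a pattern $(R^1_j,R^2_j,R^3_j,R^4_j)$.
> 2. For $k=1,\dots,4$, find sets $(O^k_i)_{i\in I}$ attaining $W(\mathbf S^0,R^k)$.
> 3. Set $n_{ij}=|\{k:j\in O_i^k\}|$ and $z_{ij}=1-(1-a)^{n_{ij}}$.
> 4. Independently for each $j$, draw a list by applying Lemma 3 to $(z_{ij})_{i\in I}$ and $D\sim\mathsf{Pois}(1-\delta)$.
>
> **List Phase, during $(\delta,1]$:** Follow the lists, counting only arrivals after time $\delta$. Tasks accept all offers.

**Lemma 5.** *FS is valid: for every type $j$, the vector $(z_{ij})_{i\in I}$ satisfies (1) with $D\sim\mathsf{Pois}(1-\delta)$.*

*Proof.* Fix a nonempty $A\subseteq I$ and put $\xi=|A|/b_j$. Every pattern has three properties:

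- at most three entries are nonzero;
- after a largest entry is removed, the rest sum to at most two;
- all entries sum to at most four.

Hence $n_{ij}\le3$ for all $i$, and
$$\sum_{i\in A}n_{ij}\le b_j\sum_{k=1}^4\min(\xi,R_j^k)\le b_j\min(3\xi,\ \xi+2,\ 4).$$

Let $\zeta$ be the piecewise linear function on $[0,3]$ that interpolates $\zeta(n)=1-(1-a)^n$ at the integers. It is increasing and concave. By Jensen's inequality,
$$\sum_{i\in A}z_{ij}\le b_jH(\xi),\qquad H(\xi):=\xi\cdot\zeta\Big(\min\Big(3,\ 1+\frac2\xi,\ \frac4\xi\Big)\Big).$$
It remains to show that $H(\xi)\le\mathsf E[\min(\xi,D)]$.

Put $H(0)=0$. Then $H$ is affine on each of $[0,1]$, $[1,2]$, and $[2,4]$, and it is constant on $[4,\infty)$. The function $\xi\mapsto\mathsf E[\min(\xi,D)]$ is concave and nondecreasing. So three comparisons suffice. With $s=1-\delta$, they are
$$\begin{aligned}
H(1)&=1-(1-a)^3<0.5724, &\mathsf E[\min(1,D)]&=1-\mathsf e^{-s}>0.6287,\\
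H(2)&=2\big(1-(1-a)^2\big)<0.8648, &\mathsf E[\min(2,D)]&=2-\mathsf e^{-s}(2+s)>0.8895,\\
H(4)&=4a=0.9864, &\mathsf E[\min(4,D)]&=4-\mathsf e^{-s}\big(4+3s+s^2+\tfrac{s^3}6\big)>0.9866.
\end{aligned}$$
∎

### 3.1. The Utility of the List Phase

Write $\mathbf P\wedge4$ for the coordinatewise minimum of $\mathbf P$ and $4$. We take $\mathbf P$ independent of $\mathbf S^0$.

**Lemma 6.** $\ \mathsf E[\mathrm{FS}]\ge(1-\beta)\,\mathsf E[f(\mathbf S^0)]+\beta\,\mathsf E[W(\mathbf S^0,\mathbf P\wedge4)]$.

*Proof.* Condition on $\mathbf S^0$, the patterns, and the sets $O_i^k$, and fix a task $i$. The lists and the remaining arrivals are independent across types. So in the list phase, task $i$ receives each type $j$ independently, with probability at least $z_{ij}$.

Let $B^k$ keep each element of $O_i^k$ with probability $a$, independently over elements and over $k$. The union $B^1\cup\dots\cup B^4$ contains each type $j$ independently, with probability exactly $z_{ij}$. Put $F_0=S_i^0$ and $F_k=F_{k-1}\cup B^k$. By monotonicity, the expected utility of task $i$ is at least $\mathsf E[f_i(F_4)]$.

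Applying Lemma 1 conditionally on $F_{k-1}$, and using $F_{k-1}\supseteq S_i^0$, gives
$$\mathsf E[f_i(F_k)]\ge(1-a)\,\mathsf E[f_i(F_{k-1})]+a\,f_i(S_i^0\cup O_i^k).$$
Iterate and sum over the tasks. The conditional expected utility is at least
$$(1-a)^4f(\mathbf S^0)+\sum_{k=1}^4a(1-a)^{4-k}\,W(\mathbf S^0,R^k).$$
By Lemma 4, each $R^k$ has the law of $\mathbf P\wedge4$, and it is independent of $\mathbf S^0$. The four coefficients sum to $\beta$. Taking expectations proves the lemma. ∎

### 3.2. Paying for the Truncation

Define
$$g_j(\mathbf S)=\max_{A\subseteq I,\ |A|\le b_j}\ \sum_{i\in A}f_i(j\mid S_i),\qquad G(\mathbf S)=\sum_jg_j(\mathbf S).$$
The quantity $G$ controls both the truncation loss and the gain of Greedy.

**Lemma 7.** *(i) For every fixed $\mathbf S$, we have $\mathsf E[W(\mathbf S,\mathbf P\wedge4)]\ge\mathrm{OPT}-h\,G(\mathbf S)$.*

*(ii) $\mathsf E[f(\mathbf S^0)]\ge\delta\,\mathsf E[G(\mathbf S^0)]$.*

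*Proof.* (i) Fix $\mathbf P$ and sets $(O_i)$ attaining $W(\emptyset,\mathbf P)$. By monotonicity, $\sum_if_i(S_i\cup O_i)\ge W(\emptyset,\mathbf P)$. We can make these sets feasible for $\mathbf P\wedge4$ by deleting each type $j$ from at most $b_j(P_j-4)^+$ of them.

By submodularity, deleting $j$ from $O_i$ costs at most $f_i(j\mid S_i)$. The deletions of $j$ can be split into $(P_j-4)^+$ groups of at most $b_j$ tasks, and each group costs at most $g_j(\mathbf S)$. Therefore
$$W(\mathbf S,\mathbf P\wedge4)\ge W(\emptyset,\mathbf P)-\sum_j(P_j-4)^+g_j(\mathbf S).$$
Now take expectations.

(ii) Let $\mathbf S(t)$ be the allocation at time $t\le\delta$. Type $j$ arrives at rate one, and Greedy then gains $g_j$ of the current allocation. Thus $\mathsf E[f(\mathbf S^0)]=\int_0^\delta\mathsf E[G(\mathbf S(t))]\,dt$. Marginal values only decrease over time, so $G(\mathbf S(t))\ge G(\mathbf S^0)$. ∎

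*Proof of Theorem 2.* Lemmas 6 and 7 give
$$\mathsf E[\mathrm{FS}]\ge\beta\cdot\mathrm{OPT}+\big((1-\beta)\delta-\beta h\big)\,\mathsf E[G(\mathbf S^0)].$$
We have $(1-\beta)\delta>0.00296$ and $\beta h<0.00295$, so the last term is nonnegative. Hence FS has CR at least $\beta>0.6778$ in the Poisson model. Lemma 2 completes the proof. ∎

## 4. Conclusions and Future Work

With integral arrival rates and uncapacitated tasks, the optimal competitive ratio lies between $0.677$ and $0.777$. This holds both for coverage and for general monotone submodular valuations. The ratio therefore exceeds the value $1-1/\mathsf e$ that is optimal under arbitrary rates.

Two questions remain. The first is the exact constant. The second is whether Theorem 2 extends to all finite task capacities. Our proof does not, because the greedy phase may use capacity that the planned teams need.

## References

Brubach, B., Sankararaman, K. A., Srinivasan, A., and Xu, P. Online stochastic matching: New algorithms and bounds. *Algorithmica*, 2020.

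Dütting, P., Feldman, M., and Molina, M. Optimal online stochastic matching. arXiv:2610.19866, 2026.

Edmonds, J. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

Esfandiari, H. and Hajiaghayi, M. Prophet secretary for matroids and XOS valuations: A separation at 1 − 1/e and a 0.6767 guarantee for i.i.d. weights. arXiv:2611.06891, 2026.

Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

Feige, U., Mirrokni, V. S., and Vondrák, J. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 2011.

Feige, U. and Vondrák, J. The submodular welfare problem with demand queries. *Theory of Computing*, 2010.

Feldman, J., Mehta, A., Mirrokni, V., and Muthukrishnan, S. Online stochastic matching: Beating 1 − 1/e. In *FOCS*, 2009.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

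Haeupler, B., Mirrokni, V. S., and Zadimoghaddam, M. Online stochastic weighted matching: Improved approximation algorithms. In *WINE*, 2011.

Huang, Z. and Shu, X. Online stochastic matching, Poisson arrivals, and the natural linear program. In *STOC*, 2021.

Kapralov, M., Post, I., and Vondrák, J. Online submodular welfare maximization: Greedy is optimal. In *SODA*, 2013.

Manshadi, V. H., Oveis Gharan, S., and Saberi, A. Online stochastic matching: Online actions based on offline statistics. *Mathematics of Operations Research*, 2012.

Udwani, R. and Wajc, D., 2026. Theorem 1.2, as reported in Sections 1.3 and 9.3 of Esfandiari & Hajiaghayi (2026).

Wang, B. and Wang, R. The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 2011.

Xu, P. Two-sided capacitated submodular maximization in gig platforms. In *WINE*, 2023.

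Xu, P. Parameter-dependent competitive analysis for online capacitated coverage maximization through boostings and attenuations. In *ICML*, 2024.

## A. Proof of Lemma 2

Let $\mathrm{OPT}_n$ be the expected offline optimum for $n$ i.i.d. arrivals. It is nondecreasing in $n$. Keeping a uniformly random $n'$ of $n$ arrivals and applying Lemma 1 gives
$$\mathrm{OPT}_{n'}\ge(n'/n)\,\mathrm{OPT}_n\qquad\text{for }n'\le n.$$

Let $N\sim\mathsf{Pois}(T)$. Then $\mathsf E[(N-T)^+]=\mathsf E[(T-N)^+]\le\sqrt T/2$. So the optimum in the Poisson model satisfies
$$\mathsf E[\mathrm{OPT}_N]\ge\mathsf E[\min(1,N/T)]\,\mathrm{OPT}_T\ge\Big(1-\frac1{2\sqrt T}\Big)\mathrm{OPT}_T.$$

To simulate a Poisson policy, draw $N$ and then $N$ sorted uniform times in $[0,1]$. If $N\le T$, feed the policy the first $N$ real workers. If $N>T$, place the real workers in a uniformly random $T$-subset of the $N$ positions, and fill the other positions with independently sampled types. Execute only the assignments of real workers. This respects all capacities.

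Let $V$ be the utility of the simulated run. Given that run, the set of real positions is uniform. By Lemma 1, the expected utility lost to the sampled workers is at most
$$\mathsf E\big[V\,(1-T/N)\,\mathbf 1_{N>T}\big]\le\mathrm{OPT}_T\cdot\frac{\mathsf E[(N-T)^+]}{T}\le\frac{\mathrm{OPT}_T}{2\sqrt T}.$$
Here we used $\mathsf E[V\mid N]\le\mathrm{OPT}_N\le(N/T)\,\mathrm{OPT}_T$ for $N>T$. Since $\mathsf E[V]\ge\rho\,\mathsf E[\mathrm{OPT}_N]$, the lemma follows. ∎

## B. Proof of Theorem 3

### B.1. The Instance and Its Offline Optimum

Fix integers $M,d\ge2$ and put $q=d^8$. Let $n=T=|J|$ be a large multiple of $q$. All $o(1)$ terms refer to $n\to\infty$ with $M$ and $d$ fixed.

There are $m=n/q$ tasks. Each task has its own partition of $J$ into *teams* of size $q$, and teams of different tasks are regarded as distinct. For every way of choosing one type from each of its teams, the task has one skill, possessed by exactly the chosen types. Its skills have equal weights summing to one. Thus
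$$f_i(S)=1-\prod_{\pi\text{ a team of }i}\Big(1-\frac{|S\cap\pi|}{q}\Big).\tag{4}$$

**Lemma 8.** *The partitions can be chosen so that $\mathrm{OPT}\ge(1-o(1))\,m$, even if every task has capacity $q$.*

*Proof.* Draw the partitions independently and uniformly. Fix $\theta\in(0,1)$ and the arrival counts $R$. Process the tasks in order, and let $U$ be the current set of types with an unused arrival. If the current task has a team inside $U$, give it one arrival of each member. The task then has utility one.

The set $U$ is independent of the current task's partition. Suppose $|U|\ge\theta n$, and reveal the task's first $\lfloor\theta n/(2q)\rfloor$ teams one at a time. Given the earlier teams, each lies inside $U$ with probability at least $(\theta/2)^q$. So the probability that no team lies inside $U$ is exponentially small in $n$.

By a union bound, with probability $1-o(1)$ either all tasks are served or we reach $|U|<\theta n$. In the second case, the Cauchy–Schwarz inequality shows that at most $(\theta n\sum_jR_j^2)^{1/2}$ arrivals are unused. We have $\mathsf E[\sum_jR_j^2]\le2n$, and each served task uses exactly $q$ arrivals. Hence the expected number of served tasks is at least $(1-\sqrt{2\theta}-o(1))\,m$.

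Since $\theta$ is arbitrary, OPT averaged over the partitions is $(1-o(1))\,m$. Some choice of partitions is at least as good as the average. ∎

### B.2. Prices for Arrivals

Fix any partitions and any online policy. Define
$$L(u)=-\ln(1-u),\qquad c(s)=s-1-\ln s\quad(s\ge1).$$
The function $c$ is nonnegative and increasing. For $u\in[0,1)$,
$$su-c(s)\le L(u),\quad\text{with equality at }s=1/(1-u).\tag{5}$$

Let $v_t=1-(1-1/n)^{n-t}$ be the probability that a given type arrives after round $t$. Put $p_t=L(v_t)/v_t$ for $t<n$, and $p_n=1$. Then $p_0\ge p_1\ge\dots\ge p_n=1$.

The *price* of an arrival is $p_\sigma$, where $\sigma$ is the previous round in which its type arrived, or $\sigma=0$ if there is none. Each type starts a wait at time $0$, and each round $\sigma$ starts one further wait. A wait started at $\sigma$ ends in an arrival with probability $v_\sigma$. So the expected total price of all arrivals is
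$$nL(v_0)+\sum_{\sigma=1}^{n-1}L(v_\sigma)=L(1/n)\Big(n^2+\frac{n(n-1)}2\Big)=\Big(\frac32+o(1)\Big)n.\tag{6}$$

A team *receives* a member when that type is first assigned to the team's task. The team *opens* at the end of the round in which it receives its $(q/d^2)$-th member. For an opened team $\pi$ and $s\in[1,M]$, let $Y_\pi^s$ be the sum of $s-\text{price}$ over the arrivals through which it receives members after opening.

**Lemma 9.** *Conditioned on any history up to the opening of $\pi$,*
$$\mathsf E\big[(Y_\pi^s-q\,c(s))^+\big]\le M\sqrt q .$$

*Proof.* Let $t_0$ be the opening round. For $t\ge t_0$, let $U_t$ be the set of members not received by the end of round $t$. Let $\sigma_j(t)$ be the last round up to $t$ in which $j$ arrived, or $0$ if there is none. Put
$$\phi_j(t)=\max\big(s-p_{\sigma_j(t)},\ c(s)\big)\in[0,M].$$
Since $p_{\sigma_j(t)}\ge p_t$, and $v_t(s-p_t)=sv_t-L(v_t)\le c(s)$ by (5), we have
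$$v_t\,\phi_j(t)\le c(s).\tag{7}$$

Let $Y(t)$ be the part of $Y_\pi^s$ accumulated by the end of round $t$, and set
$$Z_t=Y(t)+v_t\sum_{j\in U_t}\phi_j(t).$$
Then $Z_{t_0}\le q\,c(s)$ by (7), and $Z_n=Y_\pi^s$.

Consider the contribution of a member $j\in U_t$ to $Z_{t+1}$.

- If $j$ does not arrive in round $t+1$, it contributes $v_{t+1}\phi_j(t)$.
- If $j$ arrives and is received, it contributes $s-p_{\sigma_j(t)}\le\phi_j(t)$.
- If $j$ arrives and is not received, it contributes $v_{t+1}\phi_j(t+1)\le c(s)\le\phi_j(t)$, by (7).

Let $X_j$ indicate that $j$ arrives in round $t+1$. Using $v_t=v_{t+1}+(1-v_{t+1})/n$, we get
$$Z_{t+1}-Z_t\le(1-v_{t+1})\sum_{j\in U_t}\phi_j(t)\Big(X_j-\frac1n\Big).$$
The right side is a martingale difference. At most one $X_j$ is nonzero, so its conditional variance is at most $M^2q/n$. The sum of these differences over at most $n$ rounds therefore has second moment at most $M^2q$. That sum is at least $Y_\pi^s-q\,c(s)$, and the lemma follows from the Cauchy–Schwarz inequality. ∎

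### B.3. Bounding the Online Utility

For $u\in[0,1]$, let $L_M(u)=\max_{1\le s\le M}(su-c(s))$. This function is nonnegative and nondecreasing. By (5), it is at most $L$ and equals $L$ on $[0,1-1/M]$.

Let $k_\pi$ be the number of members that team $\pi$ receives, and let $Q_\pi\ge k_\pi$ be the total price of the corresponding arrivals. By (4),
$$f_i(S_i)\le1-\exp\Big(-\sum_{\pi\text{ a team of }i}L_M(k_\pi/q)\Big)+\frac1M.\tag{8}$$
Indeed, if every $k_\pi/q$ is at most $1-1/M$, equality holds without the last term. Otherwise the right side is at least one.

We bound each team's term in two cases.

*Case 1: $k_\pi<q/d$.* Since $L(u)\le u/(1-u)$,
$$qL_M(k_\pi/q)\le\frac{k_\pi}{1-1/d}\le Q_\pi+\frac{2k_\pi}d.$$

*Case 2: $k_\pi\ge q/d$.* The team has opened, and $q/d^2\le k_\pi/d$. Round the maximizer in $L_M(k_\pi/q)$ down to a point $s$ of the grid $\Gamma=\{1,1+1/d,\dots,M\}$. Since $c$ is increasing,
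$$qL_M(k_\pi/q)\le sk_\pi-q\,c(s)+k_\pi/d.$$
Also, $sk_\pi\le Mq/d^2+Y_\pi^s+Q_\pi$. Hence
$$qL_M(k_\pi/q)\le Q_\pi+\frac{(M+1)k_\pi}d+\sum_{s\in\Gamma}\big(Y_\pi^s-q\,c(s)\big)^+.$$

Each arrival is received by at most one team. So $\sum_\pi k_\pi\le n$, at most $nd^2/q$ teams open, and (6) bounds $\mathsf E[\sum_\pi Q_\pi]$. Using $|\Gamma|\le Md$ and Lemma 9,
$$q\,\mathsf E\Big[\sum_\pi L_M(k_\pi/q)\Big]\le\Big(\frac32+o(1)\Big)n+\frac{(M+1)n}d+\frac{nd^2}q\cdot Md\cdot M\sqrt q.$$
Since $q=d^8$, the last term equals $M^2n/d$.

Divide by $n=qm$ and apply Jensen's inequality to (8), over both the tasks and the randomness. The policy's expected utility is at most
$$m\left(1-\exp\Big(-\frac32-\frac{M^2+M+1}d-o(1)\Big)+\frac1M\right).$$
This bound holds for all task capacities, while Lemma 8 holds for all $b\ge q$. Choosing $M$, then $d$, and then $n$ sufficiently large proves Theorem 3. ∎
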